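# Privacy Preserving Stochastic Approximation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation is often run on records that belong to individuals. Without privacy, it succeeds whenever the *expected* update is monotone and the updates have a bounded second moment. Private algorithms with the optimal rate ask for much more: every single record must define a convex loss, a smooth loss, or a monotone operator. Without such a condition, the best known error for $n$ records in dimension $d$ contains the term $d^{1/4}/\sqrt n$. We show that this term is unnecessary. For arbitrary updates with a bounded $p$-th moment at each point, $p\ge2$, we give an $(\varepsilon,\delta)$-differentially private algorithm with error $\tilde O\big(1/\sqrt n+(\sqrt d/(n\varepsilon))^{1-1/p}\big)$. The guarantee covers convex population risks, saddle-point problems, and monotone variational inequalities. A lower bound shows that it is optimal up to logarithmic factors.

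## 1 Introduction

Many learning methods that are applied to personal data behave well only on average. In on-policy temporal-difference learning, the expected update is monotone [Tsitsiklis and Van Roy, 1997], but the update from one transition generally is not. Losses corrected for noisy labels [Natarajan et al., 2013] or missing covariates [Loh and Wainwright, 2012] have convex expectations, but need not be convex themselves. The classical analysis of stochastic approximation is unaffected by this. It gives error $O(1/\sqrt n)$ from a monotone mean and a second moment bound [Nemirovski et al., 2009].

Under *differential privacy*, Bassily et al. [2019] showed that the optimal rate for convex Lipschitz losses is $1/\sqrt n+\sqrt d/(n\varepsilon)$, up to logarithmic factors. Faster algorithms followed [Feldman et al., 2020], as did extensions to saddle points and variational inequalities [Boob and Guzmán, 2024; Zhang et al., 2022a; Bassily et al., 2023, 2024]. These results leave open whether the same rate holds under the assumptions that suffice without privacy. We show that it does, by removing two restrictions.

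First, the results above rest on stability, which they derive from the convexity or monotonicity of each record's contribution. Methods based on gradient differences [Zhang et al., 2022b; Choquette-Choo et al., 2025] avoid this argument, but need each record's loss to be smooth. For bounded updates with neither property, we know of two bounds. Noisy gradient descent, combined with the generalization property of privacy [Bassily et al., 2014, 2016], gives $d^{1/4}/\sqrt n+\sqrt d/(n\varepsilon)$. Private follow-the-regularized-leader [Kairouz et al., 2021] gives $d^{1/4}/\sqrt{n\varepsilon}$. When $d=n$ and $\varepsilon=1$, both are $n^{-1/4}$, whereas our bound is $\tilde O(n^{-1/2})$.

Second, the optimal rates for heavy-tailed gradients [Asi et al., 2024], which build on Lowy and Razaviyayn [2023], need convex losses and a moment bound on the *supremum* of a record's gradient over the domain. Lowy [2026] treats heavy-tailed convex losses under pure privacy. Wang et al. [2020] and Kamath et al. [2022] use pointwise moment conditions, for smooth losses. We obtain the rate of Asi et al. [2024] from pointwise moments alone. To our knowledge, this rate is new for saddle points and variational inequalities even when every record is monotone.

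Our algorithm, *projected pilot stochastic approximation* (PPSA), has two parts. The first answers adaptively chosen vector queries. It computes a very noisy pilot estimate from unused records, and denoises it by projection onto a convex body built from reused records. Denoising by projection is due to Nikolov et al. [2013], whose body is public. Ours depends on the data, and we show that the projection has sensitivity only $O(1/n)$.

The second part is a version of tree aggregation [Dwork et al., 2010; Chan et al., 2011; Kairouz et al., 2021] that gives shorter time blocks slightly larger weights. Extra weight on recent gradients is familiar from optimistic methods [Rakhlin and Sridharan, 2013]. Applied at every time scale, it makes the iteration tolerate the bias that the projection introduces.

Sections 2 and 3 give background, and Section 4 describes the algorithm. Section 5 analyzes its privacy and Section 6 its utility. Section 7 gives the lower bound, and Section 8 concludes. All proofs are in the appendix.

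## 2 Background: Stochastic Approximation

Let $X\subset\mathbb R^d$ be closed and convex. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for projection onto a closed convex set $C$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

The data are $n$ independent records from an unknown distribution $P$ on a set $\mathcal Z$. A known measurable map $F:X\times\mathcal Z\to\mathbb R^d$ gives the update $F(x;z)$ of record $z$ at the point $x$. Its mean is $\bar F(x):=\mathbf E_{z\sim P}F(x;z)$. We measure a sequence $x_0,\dots,x_{T-1}\in X$ by its *residual*,

$$\operatorname{Res}:=\sup_{u\in X}\ \frac1T\sum_{t=0}^{T-1}\langle\bar F(x_t),x_t-u\rangle .$$

The residual bounds the usual errors of the average iterate $\bar x$.

- **Minimization.** If $\bar F(x)$ is a subgradient of a convex function $f$ at each $x$, then $f(\bar x)-\inf_Xf\le\operatorname{Res}$.
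- **Saddle points.** Let $x=(a,b)$ range over a product set, and let $\bar F$ stack a subgradient in $a$ and a negated supergradient in $b$ of a convex-concave function $\mathcal L$. Then $\sup_b\mathcal L(\bar a,b)-\inf_a\mathcal L(a,\bar b)\le\operatorname{Res}$.
- **Variational inequalities.** If $\bar F$ is *monotone*, meaning $\langle\bar F(x)-\bar F(u),x-u\rangle\ge0$ on $X$, then $\sup_u\langle\bar F(u),\bar x-u\rangle\le\operatorname{Res}$.

The first two follow from the subgradient inequality and Jensen's inequality, and the third follows from the definition. We bound $\mathbf E[\operatorname{Res}]$ with the supremum inside the expectation, so our results concern the strong gap.

## 3 Background: Differential Privacy

**Definition 1 (Adjacency).** Two data sets in $\mathcal Z^n$ are adjacent if one is obtained from the other by replacing a single record.

**Definition 2 (Differential Privacy; Dwork et al., 2006).** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if, for all adjacent $Z,Z'$ and all events $E$,
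$$\Pr(\mathcal M(Z)\in E)\le e^\varepsilon\Pr(\mathcal M(Z')\in E)+\delta .$$

An *oracle* holds a data set and answers queries from an *analyst*. The analyst may choose each query using earlier answers and its own random coins. The oracle is private if its sequence of answers is private for every analyst.

We use one standard composition result.

**Fact 1 (Bun and Steinke, 2016).** Suppose that $k$ adaptively chosen vector statistics each change by at most $\Delta$ in norm between adjacent data sets. Releasing each with independent $\mathcal N(0,\sigma^2\mathbf I)$ noise is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where $\rho=k\Delta^2/(2\sigma^2)$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $n\ge200$.

## 4 Differentially Private Stochastic Approximation Algorithms

We begin with the oracle. A *query* is a measurable function $q:\mathcal Z\to\mathbb R^d$ with $\|q(z)\|\le1$ for all $z$. Its answer should approximate $\mathbf E_{z\sim P}\,q(z)$.

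> **Algorithm 1: Projected Pilot Oracle**
>
> **Input:** reference records $z_1,\dots,z_N$, pilot records $z'_1,\dots,z'_N$, number of queries $k$, and parameters $\varepsilon$ and $L\ge2$.
>
> 1. Set $\tau=\sqrt L+\dfrac{90L}{\varepsilon\sqrt k}$ and $\sigma=\dfrac{12\sqrt{kL}}{N\varepsilon}$.
> 2. Assign each pilot record $i$ an independent, uniform, secret round $b_i\in\{1,\dots,k\}$.
> 3. **For** $b=1,\dots,k$:
>    - Receive $q_b$, and draw independent $\xi_b,\zeta_b\sim\mathcal N(0,\mathbf I)$.
>    - Compute the pilot estimate $Y_b=\frac kN\big(\sum_{i:\,b_i=b}q_b(z'_i)+\tau\xi_b\big)$.
>    - Form the body $K_b=\big\{\frac3N\sum_{i=1}^N\omega_i\,q_b(z_i):\omega\in[-1,1]^N\big\}$.
>    - Answer $A_b=\Pi_{K_b}(Y_b)+\sigma\zeta_b$.

Each pilot record is used once, so the pilot estimate cannot overfit, although its noise may have enormous norm. The reference records are used in every round, so their empirical mean may be badly biased. We need only that $K_b$ nearly contains the true mean, and this weaker property survives reuse.

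The main algorithm queries sums of updates over blocks of time. Let $J=\lceil\log_2n\rceil$ and $T=2^J$. For $0\le j\le J$, a *block of level $j$* is a set $\{i2^j,\dots,(i+1)2^j-1\}$ contained in $\{0,\dots,T-1\}$. It is a *left block* if $j<J$ and $i$ is even. For a left block $I$, let $j(I)$ be its level and let $I^+$ be the next block of that level. Exactly one left block ends at each time $t<T-1$. The weight of level $j$ is

$$a_j:=2-\frac{j+1}{J}.$$

To handle heavy tails, we split each update according to its norm. Given a scale $G>0$, put $H_s=2^sG$ and

$$F^{(0)}=F\cdot\mathbf 1\{\|F\|\le H_0\},\qquad F^{(s)}=F\cdot\mathbf 1\{H_{s-1}<\|F\|\le H_s\}\quad(s\ge1).$$

> **Algorithm 2: Projected Pilot Stochastic Approximation (PPSA)**
>
> **Input:** $n$ records, initial point $x_0\in X$, step size $\eta$, scale $G$, an integer $1\le S\le J+1$, and $\varepsilon,\delta$.
>
> 1. Set $N=\lfloor n/(2JS)\rfloor$ and $L=\log(n^2/\delta)$.
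> 2. For each $0\le j<J$ and $0\le s<S$, start a copy $\mathcal O_{j,s}$ of Algorithm 1 with $k=T/2^{j+1}$. The copies use disjoint sets of $2N$ records.
> 3. **For** $t=0,\dots,T-1$:
>    - Set $w_t=x_0-\eta\sum_{I\text{ left}:\ t\in I^+}a_{j(I)}\hat h_I$ and $x_t=\Pi_X(w_t)$.
>    - Set $\nu_t=(w_t-x_t)/\|w_t-x_t\|$, or $\nu_t=0$ if $w_t=x_t$.
>    - If $t<T-1$, let $I$ be the left block ending at $t$. For each $s$, obtain from $\mathcal O_{j(I),s}$ the answer $A_{I,s}$ to the query $q_{I,s}(z)=\frac1{|I|H_s}\sum_{r\in I}F^{(s)}(x_r;z)$. Then set $\hat h_I=|I|\sum_sH_sA_{I,s}+G\sum_{r\in I}\nu_r$.
> 4. Output $x_0,\dots,x_{T-1}$.

The condition $n\ge200$ ensures that $N\ge1$. The vectors $\nu_t$ implement the reduction of Cutkosky and Orabona [2018] from constrained to unconstrained online learning.

The algorithm uses $O(n^2)$ evaluations of $F$ and $T$ projections onto $X$. It also makes fewer than $TS$ projections onto bodies $K_b$, each of which is a least-squares problem with box constraints.

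## 5 Privacy Analysis

The privacy guarantee makes no assumption about $F$ or the records.

**Theorem 1.** *Algorithm 2 is $(\varepsilon,\delta)$-differentially private.*

Each record belongs to at most one oracle, so it suffices to analyze Algorithm 1. The difficulty is that $Y_b$ may lie far from $K_b$. A small change in a general convex body can move the projection of a distant point a long way. Adding a segment to the body cannot.

**Lemma 1.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $[-v,v]$ be the segment with endpoints $\pm v$. For every $y\in\mathbb R^d$,*
$$\|\Pi_{C+[-v,v]}(y)-\Pi_C(y)\|\le\|v\|.$$

The proof passes to the dual of the projection problem, where the usual stability argument for regularized minimizers applies [Bousquet and Elisseeff, 2002]. This lemma protects the reference records.

The pilot records are protected by their noise and by the secrecy of their rounds. This is amplification by random allocation [Balle et al., 2020; Feldman and Shenfeld, 2025], and we prove the version we need directly.

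**Lemma 2.** *Algorithm 1 is $(\varepsilon,e^{-L})$-differentially private.*

## 6 Utility Analysis

We make one assumption about the updates.

**Assumption 1.** There are known $p\in[2,\infty]$ and $0<G_2\le G_p$ such that, for each $x\in X$,
$$\big(\mathbf E\|F(x;z)\|^2\big)^{1/2}\le G_2,\qquad\big(\mathbf E\|F(x;z)\|^p\big)^{1/p}\le G_p .$$
For $p=\infty$, the second condition means that $\|F(x;z)\|\le G_\infty$ almost surely.

**Remark 1.** The assumption concerns one point $x$ at a time. The map $F(\cdot\,;z)$ may be discontinuous, unbounded and non-monotone for every $z$.

We first bound the error of the oracle.

**Lemma 3.** *Run Algorithm 1 on independent records from $P$, with $e^{-L}\le N^{-2}$. Suppose that the analyst's coins are independent of these records, and that every query it can ask satisfies $\mathbf E_{z\sim P}\|q(z)\|\le M\le1$. Then for each round $b$,*
$$\mathbf E\big\|A_b-\mathbf E_{z\sim P}\,q_b(z)\big\|^2\le c\,k\left(\frac{M\sqrt L}{N}+\frac{L^2d}{N^2\varepsilon^2}\right).$$

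Up to logarithms, the first term is the error of sample splitting without privacy. The second is the error of privately answering $k$ queries about the *empirical* distribution. The oracle pays only their sum. Sample splitting with the Gaussian mechanism would instead pay $dk^2/(N\varepsilon)^2$.

The oracle's errors need not have mean zero, and they may be correlated with later updates. The next lemma allows for this because it is deterministic.

**Lemma 4.** *Let $g_0,\dots,g_{T-1}$ be any vectors of norm at most $G$. In a run of Algorithm 2, put $h_t=g_t+G\nu_t$, $h_I=\sum_{t\in I}h_t$, and $e_I=\hat h_I-h_I$. Then for every $u\in X$,*
$$\sum_{t=0}^{T-1}\langle g_t,x_t-u\rangle\le\frac{\|x_0-u\|^2}{2\eta}+4\eta G^2T+2\eta J\sum_{I\text{ left}}\|e_I\|^2 .$$

A level with block length $\ell$ has $k=T/(2\ell)$ queries, each with squared error proportional to $\ell^2k$. Its total squared error is therefore proportional to $\ell^2k^2=T^2/4$, so all levels contribute equally.

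We now choose the parameters. Let

$$\theta:=\frac{\sqrt d}{n\varepsilon},\qquad\alpha:=(\log n)^3\left(L^{1/4}\frac{G_2}{\sqrt n}+L\,G_p\,\theta^{1-1/p}\right),\qquad L=\log\frac{n^2}{\delta}.$$

We assume $\theta\le1$, since otherwise any fixed output satisfies the bounds below. Set

$$G=\max\{G_2,\ G_p/\sqrt n\},\qquad S=1+\big\lceil\log_2(G_p\theta^{-1/p}/G)\big\rceil. \tag{6.1}$$

Since $1/n\le\theta\le1$, the argument of the logarithm lies in $[1,n]$. Hence $1\le S\le J+1$, as the algorithm requires.

**Theorem 2.** *Suppose that Assumption 1 holds and that $X$ has diameter at most $D$. With the parameters (6.1) and $\eta=D/(\alpha T)$, Algorithm 2 satisfies*
$$\mathbf E[\operatorname{Res}]\le cD\alpha=\tilde O\!\left(\frac{DG_2}{\sqrt n}+DG_p\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1-1/p}\right).$$

Theorem 2 holds for every mean field $\bar F$. By Section 2, it bounds the excess risk whenever the population risk is convex, and the strong gap whenever the population problem is convex-concave or monotone. For bounded updates and $d\le n\varepsilon^2$, privacy costs only logarithmic factors.

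Restarting the algorithm gives a faster rate under strong monotonicity, which is needed only toward the solution.

**Theorem 3.** *Suppose that Assumption 1 holds. Suppose also that, for some $x^*\in X$ and a known $\lambda>0$,*
$$\langle\bar F(x),x-x^*\rangle\ge\lambda\|x-x^*\|^2\quad\text{for all }x\in X.$$
*Then there is an $(\varepsilon,\delta)$-differentially private algorithm, using at most $\lceil\log_2n\rceil$ runs of Algorithm 2, whose output $\hat x$ satisfies*
$$\mathbf E\|\hat x-x^*\|^2\le\frac{c\,\alpha^2(\log n)^2}{\lambda^2}.$$

## 7 Lower Bound

These rates cannot be improved by more than logarithmic factors, even for linear losses. Bounds of this kind are known [Bassily et al., 2014; Lowy and Razaviyayn, 2023]. We include a version for our exact setting. Its proof is the standard fingerprinting argument [Bun et al., 2014; Dwork et al., 2015b], applied to rare large records as in Barber and Duchi [2014].

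**Theorem 4.** *Let $X$ be the unit ball and $F(x;z)=-z$, so that $f(x)=-\langle x,\mathbf Ez\rangle$. Suppose that $\theta\le1$ and $\delta\le\varepsilon/\sqrt d$. For every $(\varepsilon,\delta)$-differentially private algorithm with output $\hat x\in X$, there is a distribution satisfying Assumption 1 for which*
$$\mathbf Ef(\hat x)-\min_Xf\ \ge\ c\left(\frac{G_2}{\sqrt n}+\min\big\{G_2\theta^{1/2},\ G_p\theta^{1-1/p}\big\}\right).$$

Theorem 2 can be applied with either exponent, $2$ or $p$, so it matches this bound. Appendix C also derives the corresponding lower bound for Theorem 3.

## 8 Discussion and Conclusion

We have determined, up to logarithmic factors, the optimal private rate for stochastic approximation with a monotone mean and pointwise moment bounds. It is the same as the rate for linear losses. Convexity, monotonicity and smoothness of individual records therefore cannot improve the worst-case rate by more than those factors.

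We have not optimized the logarithms, and our analysis is limited to Euclidean geometry and to $\delta>0$. It would be useful to reduce the quadratic number of evaluations of $F$, and to extend the method to mirror descent.

## References

- Asi, H., Liu, D., and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. *NeurIPS*.
- Balle, B., Kairouz, P., McMahan, B., Thakkar, O., and Thakurta, A. (2020). Privacy amplification via random check-ins. *NeurIPS*.
- Barber, R. F. and Duchi, J. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
- Bassily, R., Feldman, V., Talwar, K., and Thakurta, A. (2019). Private stochastic convex optimization with optimal rates. *NeurIPS*.
- Bassily, R., Guzmán, C., and Menart, M. (2023). Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*.
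- Bassily, R., Guzmán, C., and Menart, M. (2024). Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. *NeurIPS*.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Boob, D. and Guzmán, C. (2024). Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. *Mathematical Programming*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
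- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*.
- Choquette-Choo, C., Ganesh, A., and Thakurta, A. (2025). Near-optimal rates for O(1)-smooth DP-SCO with a single epoch and large batches. *ALT*.
- Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015a). Preserving statistical validity in adaptive data analysis. *STOC*.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015b). Robust traceability from trace amounts. *FOCS*.
- Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
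- Feldman, V. and Shenfeld, M. (2025). Privacy amplification by random allocation. arXiv:2502.08202.
- Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., and Xu, Z. (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
- Kamath, G., Liu, X., and Zhang, H. (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.
- Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*.
- Lowy, A. (2026). Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.
- Lowy, A. and Razaviyayn, M. (2023). Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
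- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*.
- Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. *STOC*.
- Rakhlin, A. and Sridharan, K. (2013). Online learning with predictable sequences. *COLT*.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Wang, D., Xiao, H., Devadas, S., and Xu, J. (2020). On differentially private stochastic convex optimization with heavy-tailed data. *ICML*.
- Zhang, L., Thekumparampil, K., Oh, S., and He, N. (2022a). Bring your own algorithm for optimal differentially private stochastic minimax optimization. *NeurIPS*.
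- Zhang, Q., Tran, H., and Cutkosky, A. (2022b). Differentially private online-to-batch for smooth losses. *NeurIPS*.

# Appendix

We write $\psi_C(r)=\max_{x\in C}\langle r,x\rangle$ for the support function of $C$. For a real random variable $U$, we write $\|U\|_m=(\mathbf E|U|^m)^{1/m}$.

## A Proofs for the Privacy Analysis

### A.1 Proof of Lemma 1

Let $r=y-\Pi_C(y)$. The point $\Pi_C(y)$ maximizes $\langle r,\cdot\rangle$ over $C$, so $y-r\in\partial\psi_C(r)$. Hence $r$ minimizes the $1$-strongly convex function
$$\Phi(w)=\tfrac12\|w-y\|^2+\psi_C(w).$$
Support functions add under sums of sets. Therefore $r'=y-\Pi_{C+[-v,v]}(y)$ minimizes $\Phi(w)+|\langle w,v\rangle|$. Strong convexity gives
$$\Phi(r')-\Phi(r)\ge\tfrac12\|r-r'\|^2,$$
$$\Phi(r)+|\langle r,v\rangle|-\Phi(r')-|\langle r',v\rangle|\ge\tfrac12\|r-r'\|^2 .$$
Adding these gives $\|r-r'\|^2\le|\langle r,v\rangle|-|\langle r',v\rangle|\le\|r-r'\|\,\|v\|$. The two projections differ by $r-r'$, so the lemma follows. ∎

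### A.2 Proof of Lemma 2

It suffices to prove privacy after fixing any collection of coins that are independent of the data. We fix the analyst's coins throughout.

**Replacing a reference record.** Fix all the $b_i$ and $\xi_b$. Then $q_b$ and $Y_b$ are functions of $A_1,\dots,A_{b-1}$, and these functions are the same for both data sets. Apply Lemma 1 twice, with $C$ the body generated by the other $N-1$ reference records. It shows that $\Pi_{K_b}(Y_b)$ changes by at most $6/N$. Fact 1 then applies with
$$\rho=\frac{18k}{N^2\sigma^2}=\frac{\varepsilon^2}{8L},$$
and $\rho+2\sqrt{\rho L}\le\varepsilon$.

**Replacing pilot record $i$.** Fix all the $\zeta_b$ and the rounds of the other pilot records. Then $q_b$ is a function of $Y_1,\dots,Y_{b-1}$, and the answers are a function of $(Y_1,\dots,Y_k)$.

Let $Q$ be the law of $(Y_1,\dots,Y_k)$ when record $i$ is omitted from the sums, and let $Q_z$ be its law when that record equals $z$. Given $b_i=b$, only the $b$-th conditional Gaussian density differs from its value under $Q$. Thus
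$$R_z:=\frac{dQ_z}{dQ}=\frac1k\sum_{b=1}^ke^{U_b},\qquad U_b=\frac{\langle\xi_b,q_b(z)\rangle}{\tau}-\frac{\|q_b(z)\|^2}{2\tau^2}.$$
Here $\xi_b$ is the noise under $Q$, which is a function of $Y_1,\dots,Y_b$. All moments below are taken under $Q$.

Given the past, $U_b$ is Gaussian with mean $-s^2/2$ and variance $s^2$, where $s\le1/\tau\le1/\sqrt L$. So the variables $e^{U_b}-1$ are martingale differences. Conditionally on the past,
$$\|U_b\|_{2L}\le s\sqrt{2L}+\frac{s^2}{2}\le\frac{2\sqrt L}{\tau},\qquad\|e^{U_b}\|_{2L}=e^{(2L-1)s^2/2}\le e .$$
Since $|e^u-1|\le|u|(1+e^u)$, Hölder's inequality gives $\|e^{U_b}-1\|_L\le8\sqrt L/\tau$.

Rio [2009] shows that martingale differences $V_b$ satisfy $\|\sum_bV_b\|_L^2\le(L-1)\sum_b\|V_b\|_L^2$ for $L\ge2$. It follows that, for every $z$,
$$\|R_z-1\|_L\le\frac{8L}{\tau\sqrt k}.$$

For two values $z,z'$ of the record, let $W=|R_z-1|+e^\varepsilon|R_{z'}-1|$. Then $\|W\|_L\le30L/(\tau\sqrt k)\le\varepsilon/3$. Also $R_z-e^\varepsilon R_{z'}\le W-\varepsilon$, because $e^\varepsilon-1\ge\varepsilon$. For every event $E$,
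$$Q_z(E)-e^\varepsilon Q_{z'}(E)\le\mathbf E(W-\varepsilon)_+\le\frac{\mathbf EW^L}{\varepsilon^{L-1}}\le\varepsilon\,3^{-L}\le e^{-L}.\qquad∎$$

### A.3 Proof of Theorem 1

Every $q_{I,s}$ has norm at most one on all of $\mathcal Z$, so it is a valid query. If the replaced record is unused, there is nothing to prove. Otherwise it belongs to exactly one oracle. With the remaining records fixed, the rest of Algorithm 2 is a randomized analyst for that oracle. The output is a function of this analyst's coins and the oracle's answers. Lemma 2 applies, and $e^{-L}\le\delta$. ∎

## B Proofs for the Utility Analysis

### B.1 Proof of Lemma 3

Fix a round $b$ and drop its index. Let $z\sim P$ be independent of everything else, and put $\mu=\mathbf E_zq(z)$ and $\delta_0=e^{-L}$.

**Step 1: comparison with a fresh record.** This step is the generalization property of privacy [Dwork et al., 2015a; Bassily et al., 2016]. Fix $i$ and condition on the other reference records. Let $\varphi(q,z)\in[0,1]$ be any function, possibly depending on those records.

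By Lemma 2, the laws of $q$ when the $i$-th reference record is $z_i$ and when it is $z$ satisfy the inequality of Definition 2, with parameters $(\varepsilon,\delta_0)$, in both directions. That inequality extends from events to $[0,1]$-valued functions. Since $z_i$ and $z$ are exchangeable and $e^\varepsilon\le3$,
$$\mathbf E\varphi(q,z_i)\le3\,\mathbf E\varphi(q,z)+\delta_0,\qquad\mathbf E\varphi(q,z)\le3\,\mathbf E\varphi(q,z_i)+\delta_0. \tag{B.1}$$
In particular,
$$\mathbf E\|q(z_i)\|\le3M+\delta_0. \tag{B.2}$$

**Step 2: the body nearly contains $\mu$.** Let $r=\mu-\Pi_K(\mu)$. Since $\Pi_K(\mu)$ maximizes $\langle r,\cdot\rangle$ over $K$,
$$\|r\|^2=\langle r,\mu\rangle-\psi_K(r),\qquad\psi_K(r)=\frac3N\sum_i|\langle r,q(z_i)\rangle|. \tag{B.3}$$
Define $r_i$ in the same way as $r$, but with the $i$-th summand deleted from $K$. It is a function of $q$ and the other reference records. The smaller body contains the origin, so $\|r_i\|\le\|\mu\|\le1$. Lemma 1 gives $\|r-r_i\|\le3\|q(z_i)\|/N$.

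Apply the second inequality of (B.1) to $\varphi(q,z)=|\langle r_i,q(z)\rangle|$:
$$\mathbf E\langle r_i,\mu\rangle\le\mathbf E|\langle r_i,q(z)\rangle|\le3\,\mathbf E|\langle r_i,q(z_i)\rangle|+\delta_0 .$$
Replacing $r_i$ by $r$ at both ends gives
$$\mathbf E\langle r,\mu\rangle\le3\,\mathbf E|\langle r,q(z_i)\rangle|+\frac{12}N\mathbf E\|q(z_i)\|+\delta_0 .$$
Average over $i$, and use (B.2) and (B.3):
$$\mathbf E\|\mu-\Pi_K(\mu)\|^2\le\frac{36M}N+13\delta_0. \tag{B.4}$$

**Step 3: the pilot error.** Write $Y-\mu=W+(k\sqrt L/N)\,\xi$, where
$$W=\frac kN\sum_{i:\,b_i=b}q(z'_i)-\mu+\frac{90L\sqrt k}{N\varepsilon}\,\xi .$$
Let $B$ be the number of pilot records assigned to round $b$. Given the assignments and $q$, these records are independent draws from $P$, because no earlier answer used them. Also $\mathbf E_z\|q(z)\|^2\le M$ and $\|\mu\|^2\le M$. Since $\mathbf EB=N/k$ and $\operatorname{Var}B\le N/k$,
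$$\mathbf E\|W\|^2\le M\,\mathbf E\left[\frac{k^2B}{N^2}+\Big(\frac{kB}N-1\Big)^2\right]+\frac{8100L^2dk}{N^2\varepsilon^2}\le\frac{2Mk}N+\frac{8100L^2dk}{N^2\varepsilon^2}. \tag{B.5}$$

**Step 4: denoising.** Let $v=\Pi_K(Y)-\Pi_K(\mu)$. Projections are firmly nonexpansive, so
$$\|v\|^2\le\langle Y-\mu,v\rangle\le\tfrac12\|W\|^2+\tfrac12\|v\|^2+\frac{k\sqrt L}N\big(\psi_K(\xi)-\langle\xi,\Pi_K(\mu)\rangle\big).$$
The vector $\xi$ is independent of $q$ and the reference records. Hence $\mathbf E\langle\xi,\Pi_K(\mu)\rangle=0$, and by (B.2),
$$\mathbf E\psi_K(\xi)\le\frac3N\sum_i\mathbf E\|q(z_i)\|\le9M+3\delta_0 .$$
This bound does not depend on $d$. We obtain
$$\mathbf E\|v\|^2\le\mathbf E\|W\|^2+\frac{2k\sqrt L}N(9M+3\delta_0). \tag{B.6}$$

Finally, $\zeta$ is independent and centered, so
$$\mathbf E\|A-\mu\|^2\le2\,\mathbf E\|v\|^2+2\,\mathbf E\|\mu-\Pi_K(\mu)\|^2+d\sigma^2 .$$
Substitute (B.4)–(B.6). Since $\delta_0\le N^{-2}$, both $d\sigma^2$ and the terms containing $\delta_0$ are at most $ckL^2d/(N\varepsilon)^2$. ∎

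### B.2 Proof of Lemma 4

For $u\in X$, the projection inequality gives $\langle\nu_t,x_t-u\rangle\ge0$. Hence $\langle\nu_t,w_t-u\rangle\ge\|w_t-x_t\|$, and
$$\langle g_t,x_t-u\rangle\le\langle g_t,w_t-u\rangle+G\|w_t-x_t\|\le\langle h_t,w_t-u\rangle. \tag{B.7}$$

Let $E_j$ be the sum of $\|h_I\|^2$ over all blocks of level $j$. The blocks of level $j+1$ are the unions $I\cup I^+$ over left blocks $I$ of level $j$. Therefore
$$\sum_{I\text{ left},\ j(I)=j}2\langle h_I,h_{I^+}\rangle=E_{j+1}-E_j .$$
Substitute the definition of $w_t$ and exchange the sums over $t$ and $I$:
$$\sum_t\langle h_t,w_t-x_0\rangle=-\frac\eta2\sum_{j=0}^{J-1}a_j(E_{j+1}-E_j)-\eta\sum_{I\text{ left}}a_{j(I)}\langle h_{I^+},e_I\rangle .$$

We have $a_{-1}=2$, $a_{J-1}=1$, and $a_{j-1}-a_j=1/J$. Summation by parts gives
$$\sum_{j=0}^{J-1}a_j(E_{j+1}-E_j)=E_J-2E_0+\frac1J\sum_{j=0}^{J-1}E_j .$$
Since $0\le a_j\le2$, we also have
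$$-a_{j(I)}\langle h_{I^+},e_I\rangle\le\frac{\|h_{I^+}\|^2}{2J}+2J\|e_I\|^2,\qquad\sum_{I\text{ left}}\|h_{I^+}\|^2\le\sum_{j=0}^{J-1}E_j .$$
The two multiples of $\sum_{j<J}E_j$ cancel, leaving
$$\sum_t\langle h_t,w_t-x_0\rangle\le-\frac\eta2E_J+\eta E_0+2\eta J\sum_{I\text{ left}}\|e_I\|^2 .$$

Because $E_J=\|\sum_th_t\|^2$,
$$\sum_t\langle h_t,x_0-u\rangle\le\frac\eta2E_J+\frac{\|x_0-u\|^2}{2\eta}.$$
Add the last two inequalities, and use $E_0\le4G^2T$ and (B.7). ∎

### B.3 Proof of Theorem 2

Put $\beta=G_p\theta^{1-1/p}$ and $H=H_{S-1}$. By (6.1), $G_p\theta^{-1/p}\le H\le2G_p\theta^{-1/p}$. Define
$$g_t=\mathbf E_z\big[F(x_t;z)\,\mathbf 1\{\|F(x_t;z)\|\le H\}\big]=\sum_{s<S}\mathbf E_zF^{(s)}(x_t;z).$$
Then $\|g_t\|\le G$. For finite $p$,
$$\|g_t-\bar F(x_t)\|\le G_p^p/H^{p-1}\le\beta .$$
For $p=\infty$, the difference is zero. With this choice of $g_t$, the errors in Lemma 4 are
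$$e_I=|I|\sum_{s<S}H_s\big(A_{I,s}-\mathbf E_zq_{I,s}(z)\big).$$

For $s\ge1$ and every $x\in X$, we have $\mathbf E_z\|F^{(s)}(x;z)\|\le G^2/H_{s-1}$. So, for all $s\ge0$, every query to $\mathcal O_{j,s}$ satisfies
$$\mathbf E_z\|q(z)\|\le M_s:=\min\{1,\ 2G^2/H_s^2\}.$$
The records and coins of the other oracles are independent of those of $\mathcal O_{j,s}$, so we may regard them as its analyst's coins. Also $e^{-L}\le n^{-2}\le N^{-2}$. Lemma 3 therefore applies to each oracle.

Let $k_j=T/2^{j+1}$. By Minkowski's inequality and $\sum_sH_s\le2H$, a left block of level $j$ satisfies
$$\mathbf E\|e_I\|^2\le c\,4^jk_j\,\kappa^2,\qquad\kappa:=\frac{SGL^{1/4}}{\sqrt N}+\frac{HL\sqrt d}{N\varepsilon}.$$
There are $k_j$ such blocks, and $4^jk_j^2=T^2/4$. Hence
$$\mathbf E\sum_{I\text{ left}}\|e_I\|^2\le cJT^2\kappa^2 .$$

We have $N\ge n/(4JS)$, $S\le J+1$, $H\theta\le2\beta$, and $G/\sqrt n\le G_2/\sqrt n+\beta$. Together these give $J\kappa\le c\alpha$. Thus the random variable
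$$\Xi:=\frac{4G^2}T+\frac{2J}{T^2}\sum_{I\text{ left}}\|e_I\|^2$$
satisfies $\mathbf E\,\Xi\le c\alpha^2$, whatever the values of $\eta$ and $x_0$.

By Lemma 4, simultaneously for all $u\in X$,
$$\frac1T\sum_t\langle\bar F(x_t),x_t-u\rangle\le\frac{\|x_0-u\|^2}{2\eta T}+\eta T\,\Xi+\frac\beta T\sum_t\|x_t-u\|. \tag{B.8}$$
Bound each distance by $D$, take the supremum over $u$, and then take expectations. Since $\eta T=D/\alpha$ and $\beta\le\alpha$, the result is at most $cD\alpha$. ∎

### B.4 Proof of Theorem 3

Since $\|\bar F\|\le G_2$, the hypothesis implies $\|x-x^*\|\le G_2/\lambda$ for all $x\in X$. Let $R=\lceil\log_2n\rceil$ and $n'=\lfloor n/R\rfloor$. If $n'<200$ or $n'\varepsilon<\sqrt d$, then $G_2\le c\alpha\log n$, and any fixed point of $X$ satisfies the claim.

Otherwise, run Algorithm 2 on $R$ disjoint sets of $n'$ records. Each run uses the parameters (6.1) for sample size $n'$, and a step size with $\eta T=4/\lambda$. The first run starts at any point of $X$. Each later run starts at the average iterate of the preceding run. A record is used in only one run, so privacy follows from Theorem 1.

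Consider one run, conditionally on its starting point $x_0$. Let $\alpha'$ and $\beta'$ be the values of $\alpha$ and $\beta$ at sample size $n'$. Then $\beta'\le\alpha'\le cR\alpha$. Put $\Delta^2=\frac1T\sum_t\|x_t-x^*\|^2$. Inequality (B.8) with $u=x^*$ gives
$$\lambda\Delta^2\le\frac\lambda8\|x_0-x^*\|^2+\frac{4\Xi}\lambda+\beta'\Delta .$$
Use $\beta'\Delta\le\lambda\Delta^2/2+\beta'^2/(2\lambda)$ and $\|\bar x-x^*\|\le\Delta$ to obtain
$$\mathbf E\|\bar x-x^*\|^2\le\frac14\|x_0-x^*\|^2+\frac{cR^2\alpha^2}{\lambda^2}.$$
Let $\hat x$ be the average iterate of the last run. Iterating the inequality gives
$$\mathbf E\|\hat x-x^*\|^2\le\frac{4^{-R}G_2^2+cR^2\alpha^2}{\lambda^2}.$$
Since $4^{-R}\le n^{-2}$, the theorem follows. ∎

## C Proof of the Lower Bound

We prove the two terms of Theorem 4 separately. The larger of them is at least half their sum.

**The sampling term.** Let $z=G_2\,y\,v$, where $v$ is a fixed unit vector and $y\in\{\pm1\}$ has mean $\gamma$ or $-\gamma$, with $\gamma=1/(4\sqrt n)$. The Kullback–Leibler divergence between the two laws of the data is at most $3n\gamma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The excess risk, averaged over the two signs, is therefore at least $G_2\gamma/2$.

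**The privacy term.** Let $\pi=\theta/18$ and $H=\min\{G_2\pi^{-1/2},G_p\pi^{-1/p}\}$. Draw $m$ uniformly from $[-1,1]^d$. Given $m$, let the vectors $y_i\in\{\pm1\}^d$ be independent, with independent coordinates and mean $m$. Let the $B_i$ be independent Bernoulli$(\pi)$ variables, and set
$$z_i=HB_iy_i/\sqrt d .$$
Assumption 1 holds for every $m$, and the excess risk equals $(H\pi/\sqrt d)\big(\|m\|-\langle\hat x,m\rangle\big)$.

Condition on $B=(B_1,\dots,B_n)$, and let $\phi_l(m)=\mathbf E[\hat x_l\mid m,B]$, which is a polynomial in $m$. Differentiating the likelihood gives
$$(1-m_l^2)\,\partial_l\phi_l(m)=\mathbf E\Big[\hat x_l\sum_iB_i(y_{il}-m_l)\,\Big|\,m,B\Big].$$
Integrate by parts in $m_l$, and sum over $l$:
$$2\,\mathbf E\langle\hat x,m\rangle=\sum_i\mathbf E\big[B_i\langle\hat x,y_i-m\rangle\big]. \tag{C.1}$$

Now condition on $m$ and $B$, and take $i$ with $B_i=1$. Let $\hat x'$ be the output when $y_i$ is replaced by an independent copy. Put $U=\langle\hat x,y_i-m\rangle$ and $U'=\langle\hat x',y_i-m\rangle$. Both are bounded in absolute value by $2\sqrt d$. Also $\mathbf EU'=0$ and $\mathbf E|U'|\le1$.

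Applying privacy to the positive and negative parts of $U$ gives
$$\mathbf EU\le\tfrac12(e^\varepsilon-e^{-\varepsilon})+4\sqrt d\,\delta\le6\varepsilon .$$
By (C.1), $\mathbf E\langle\hat x,m\rangle\le3n\pi\varepsilon=\sqrt d/6$. On the other hand, $\mathbf E\|m\|\ge\mathbf E\|m\|^2/\sqrt d=\sqrt d/3$. So for some $m$, the expected excess risk is at least
$$\frac{H\pi}6\ge\frac1{108}\min\big\{G_2\theta^{1/2},\ G_p\theta^{1-1/p}\big\}.\qquad∎$$

**The strongly monotone case.** Use the same distributions with $F(x;z)=\lambda x-z$ on the ball of radius $G_2/\lambda$. The moment bounds at most double, and the hypothesis of Theorem 3 holds with $x^*=\mathbf Ez/\lambda$.

Given a private estimate $\hat x$, let $v=\hat x/\|\hat x\|$, or $v=0$ if $\hat x=0$. Then
$$\|\mathbf Ez\|-\langle v,\mathbf Ez\rangle\le2\lambda\|\hat x-x^*\|.$$
The left side is the excess risk of $v$ in Theorem 4. Hence $2\lambda\,\mathbf E\|\hat x-x^*\|$ obeys the lower bound of that theorem, and Theorem 3 is also optimal up to logarithmic factors.
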